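# A Spectral Theory of Gene Flow: Wright's Formula and the Harmonic Mean over Principal Axes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inbreeding Coefficient, Gene Flow, Principal Component Analysis, Migration Network, Ghost Populations

## Abstract

Wright's formula, $F_{\rm ST}\approx 1/(1+4Nm)$, converts genetic differentiation into a number of migrants, but it can fail by an arbitrarily large factor outside the island model. François and Gain expressed $F_{\rm ST}$ through the sum of the eigenvalues of a between-population matrix. We attach an inbreeding coefficient to each principal axis of this matrix and study the harmonic mean, $F_{\rm H}$, of these coefficients. Our results concern neutral Wright–Fisher diffusions, unscaled principal component analysis (PCA), and the limit of many loci.

For a completely sampled set of equal-sized demes at equilibrium, $F_{\rm H}$ satisfies the finite island formula exactly, for every migration network, symmetric or not. With arbitrary deme sizes and any number of unsampled demes, the number of immigrants inferred from $F_{\rm H}$ at equilibrium is at most $1+R$ times the true number, counting mutants as immigrants. Here $R$ is the ratio of the extreme heterozygosities in the sample. The limiting constant 2 is optimal, and a version of the bound holds out of equilibrium. If all demes are sampled and migration is conservative, the inferred number at equilibrium is at least $1/(2R)$ times the number of migrants, whatever the deme sizes. Finally, for three or more equal-sized demes at equilibrium, the mean migration rate is, up to scale, the only linear function of the rates that second moments of allele frequencies determine.

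## Author's summary

The usual estimate of gene flow assumes that all populations exchange migrants equally. It relies on $F_{\rm ST}$, which is dominated by the largest PCA eigenvalues. We show that the missing information lies in the smallest eigenvalues of the between-population matrix. For neutral variation in fully sampled populations of equal size at equilibrium, replacing an arithmetic mean by a harmonic mean removes every assumption on where migrants come from. We also bound the errors caused by unknown population sizes, and the overestimation caused by populations that were never sampled.

## Introduction

A principal reason for measuring $F_{\rm ST}$ is to learn about gene flow [1]. Consider $K$ islands of diploid size $N$, with immigration rate $m$ and mutation rate $\mu$. At equilibrium [2, 3],

$$F_{\rm ST}=\frac{1}{1+4N(\alpha^2m+\alpha\mu)},\qquad \alpha=\frac K{K-1}.\tag{1}$$

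Inverting this relation gives an estimate of $Nm$. Whitlock and McCauley explained why the estimate is unreliable [4]. Real migration is spatially structured and often directional, population sizes vary, and equilibrium may not have been reached. Unsampled, or *ghost*, populations add a further difficulty [5]. Slatkin found that their effect on the apparent rate of exchange between two populations has no general bound [6].

Most responses to these problems model the network explicitly. Migration matrix theory and coalescent theory predict differentiation from a given network [7, 8, 9]. For symmetric exchange, the prediction can be written with the eigenvalues of the migration matrix [10], or approximated by electrical resistances [11, 12]. Resistance approximations can be misleading when migration is asymmetric [13]. Moreover, a general network has more parameters than there are pairwise statistics, so it cannot be reconstructed from them [13, 14].

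A separate literature interprets PCA eigenvalues, through random matrix theory [15, 16] or coalescence times [17]. François and Gain [18] split the genotype matrix into between and within-population parts, and identified the sum of the $K-1$ between-population eigenvalues with a measure of differentiation. From their viewpoint, $F_{\rm ST}$ is one of many summaries of a spectrum. This raises the question of whether another summary of the same spectrum measures gene flow without a model of the network.

In this study, we show that a harmonic mean does so. For fully sampled, equal-sized demes at neutral equilibrium, it satisfies equation (1) on every network (Theorem 1). We then drop the assumption of equal sizes. We prove an upper bound that allows ghosts and departures from equilibrium (Theorem 2), and a lower bound for fully sampled networks at equilibrium (Theorem 3). For conservative migration, the constants in the two equilibrium bounds depend only on observable heterozygosities. Theorem 4 shows that, for $K\ge3$, second moments identify no other linear summary of migration.

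The algebra behind Theorem 1 is elementary. It is a trace identity for a Lyapunov equation, of a kind familiar in linear systems theory [19], and its symmetric case is implicit in [10, 11]. To our knowledge, the resulting formula for general networks has not been stated before. Theorems 2 and 3 do not follow from that identity, and they are the main technical contributions.

## Results and Discussion

**Migration networks.** Consider finitely many demes, of which $K\ge2$ are sampled and labelled $1,\dots,K$. Deme $x$ has diploid effective size $N_x$. In each generation, a fraction $m_{xy}\ge0$ of its genes is replaced by genes from deme $y$, so its total immigration rate is $m_x=\sum_{y\ne x}m_{xy}$. The matrix $\mathbf M$ has off-diagonal entries $m_{xy}$ and diagonal entries $-m_x$. At a neutral locus, allele frequencies follow the diffusion

$$dp_x=\big[(\mathbf Mp)_x+\mu(p_*-p_x)\big]dt+\sqrt{\frac{p_x(1-p_x)}{2N_x}}\,dB_x ,\tag{2}$$

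where the $B_x$ are independent Brownian motions and $0<p_*<1$.

*Equilibrium* means that the parameters are constant, $\mu>0$, and $p$ is stationary. Otherwise, sizes and migration rates may be piecewise continuous functions of time, $\mu$ may vanish, and the initial frequencies are arbitrary. The expectation $\mathbb E$ corresponds to an average over many independent loci.

The quantity of interest is the mean number of immigrants per sampled deme and per generation,

$$\nu=\frac1K\sum_{k=1}^KN_km_k .\tag{3}$$

It counts immigrants from all sources, including ghosts. We write $\bar N$ and $\bar m$ for the means of $N_k$ and $m_k$ over the sampled demes.

**Inbreeding coefficients of principal axes.** Let $P$ be the mean of $p_1,\dots,p_K$. Giving equal weight to the sampled demes, the between-population covariance matrix of [18] is

$$\Lambda_{jk}=\mathbb E[(p_j-P)(p_k-P)]/K .$$

Suppose that $\mathbf\Lambda$ has rank $K-1$, which is always true at equilibrium (Methods). Let $\lambda_1\ge\dots\ge\lambda_{K-1}$ be its positive eigenvalues, with orthonormal eigenvectors $u_1,\dots,u_{K-1}$. Nei's among-population diversity is $D_{\rm ST}=2\sum_a\lambda_a$ [18].

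Let $H_k=2\mathbb E[p_k(1-p_k)]$, and let $H_{\rm S}$, $H_{\min}$ and $H_{\max}$ be the mean and the extremes of $H_1,\dots,H_K$. Set $\mathbf H={\rm diag}(H_1,\dots,H_K)$ and $R=H_{\max}/H_{\min}$. We use the ratio of averages $F_{\rm ST}=D_{\rm ST}/(D_{\rm ST}+H_{\rm S})$, which is the version associated with unscaled PCA.

For each axis $a$, define

$$D^{(a)}=2(K-1)\lambda_a,\qquad H^{(a)}=\sum_ku_a(k)^2H_k,\qquad F_a=\frac{D^{(a)}}{D^{(a)}+H^{(a)}} .\tag{4}$$

Since $\sum_au_a(k)^2=1-1/K$, the means of $D^{(a)}$ and $H^{(a)}$ over axes are $D_{\rm ST}$ and $H_{\rm S}$. Hence $F_{\rm ST}$ is the arithmetic mean of the $F_a$ with weights $D^{(a)}+H^{(a)}$. We consider instead their harmonic mean, and the number of migrants obtained by inserting it in equation (1) with $\mu=0$:

$$\frac1{F_{\rm H}}=\frac1{K-1}\sum_{a=1}^{K-1}\frac1{F_a},\qquad \nu_{\rm H}=\frac{1/F_{\rm H}-1}{4\alpha^2}=\frac{{\rm tr}(\mathbf H\mathbf\Lambda^\dagger)}{8K^2}.\tag{5}$$

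The symbol $\dagger$ denotes the pseudo-inverse. The last expression shows that $F_{\rm H}$ does not depend on the choice of eigenvectors.

The classical estimate is $\nu_{\rm ST}=(1/F_{\rm ST}-1)/4\alpha^2$. The inequality between arithmetic and harmonic means gives

$$\nu_{\rm ST}=\frac{H_{\rm S}(K-1)^2}{8K^2\,{\rm tr}\,\mathbf\Lambda}\le\frac{H_{\rm S}\,{\rm tr}\,\mathbf\Lambda^\dagger}{8K^2}\le R\,\nu_{\rm H}.\tag{6}$$

**Wright's formula for arbitrary networks.** Our first result places no condition on the migration matrix. All theorems are proved in Methods.

**Theorem 1.** *Suppose that all demes are sampled and have a common size $N$. At equilibrium, for every migration matrix,*

$$F_{\rm H}=\frac1{1+4N(\alpha^2\bar m+\alpha\mu)},\qquad\text{that is,}\qquad \nu_{\rm H}=\nu+N\mu/\alpha .\tag{7}$$

*Out of equilibrium, at any time when the parameters are continuous and $\mathbf\Lambda$ has rank $K-1$,*

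$$\nu_{\rm H}=\nu+\frac{N\mu}\alpha+\frac N{2K}\,\frac d{dt}\sum_{a=1}^{K-1}\log\lambda_a .\tag{8}$$

The theorem covers stepping stones, barriers, one-way currents, and sources and sinks, with immigration rates that differ among demes. Equation (8) shows that the whole effect of disequilibrium is carried by the growth rate of the geometric mean of the eigenvalues.

With complete sampling and unequal sizes, the same proof gives, at equilibrium,

$$\sum_{k=1}^K\frac{H_k\,\Lambda^\dagger_{kk}}{8K^2N_k}=\bar m+\frac\mu\alpha .\tag{9}$$

Thus $\bar N(\bar m+\mu/\alpha)$ can be recovered exactly whenever the relative sizes are known.

**Brief example.** Take a ring of $K\ge3$ demes of size $N$ at equilibrium, each receiving a fraction $m/2$ of its genes from each neighbour. All heterozygosities are equal, and the principal axes are Fourier modes. Equation (15) in Methods gives

$$1/F_a-1=4\alpha N(\gamma_a+\mu),\qquad \gamma_a=m\big(1-\cos(2\pi a/K)\big),$$

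with axes now indexed by frequency. The mean of the $\gamma_a$ is $\alpha m$, in agreement with Theorem 1. The mean of the $1/\gamma_a$ is $(K+1)/6m$, so that, as $\mu\to0$,

$$\nu_{\rm ST}\to\frac{6(K-1)}{K(K+1)}\,Nm .$$

For $K=100$ and $Nm=10$, we obtain $F_{\rm ST}\approx0.29$, which suggests 0.59 migrants per generation. The same spectrum gives $F_{\rm H}\approx0.024$, which returns the correct value of 10.

**Unknown sizes, ghost populations and recent history.** When relative sizes are unknown, equation (9) controls $\nu_{\rm H}/\nu$ only up to the ratio of the largest to the smallest size. It does not apply when there are ghosts. The next bound is free of both restrictions.

**Theorem 2.** *Allow any deme sizes, any migration network and any number of ghosts. Fix $T>0$. For a sampled deme $k$, let $N_k^+$ and $m_k^+$ be the suprema of its size and immigration rate over the last $T$ generations. Let $H_k^-$ be the infimum of its heterozygosity over that period, and assume $H_k^->0$. Then the present matrix $\mathbf\Lambda$ has rank $K-1$, and*

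$$\nu_{\rm H}\le\frac1K\sum_{k=1}^K\frac{H_k+H_{\max}}{H_k^-}\;N_k^+\Big(m_k^++\mu+\frac1{2T}\Big),\tag{10}$$

*where $H_k$ and $H_{\max}$ are present values. In particular, at equilibrium,*

$$\nu_{\rm H}\le(1+R)(\nu+\bar N\mu).\tag{11}$$

The bound involves no parameter of an unsampled deme, and no event older than $T$ generations. The term $1/2T$ accounts for the fact that recent separation resembles gene flow. At equilibrium, equation (11) turns the observable quantity $\nu_{\rm H}/(1+R)$ into a guaranteed minimum for the number of immigrants and mutants. By equation (6), it also limits overestimation by the classical formula.

There is no conflict with the negative conclusion of [6], which concerns direct exchange between sampled demes. Our comparison is with their total immigration.

**A lower bound.** Let $\pi$ be a positive vector satisfying $\pi^T\mathbf M=0$. Such a vector exists for every strongly connected network, and $\pi_k/N_k$ is proportional to the reproductive value of an individual in deme $k$. Set

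$$\kappa=\frac{\max_k\pi_k/N_k}{\min_k\pi_k/N_k}.$$

Migration is *conservative* when every deme sends as many migrants as it receives [20]. In that case one can take $\pi_k=N_k$, so $\kappa=1$. Conservative migration need not be symmetric.

**Theorem 3.** *Suppose that all demes are sampled, that the system is at equilibrium, and that a positive vector $\pi$ as above exists. Then, for any deme sizes,*

$$\nu_{\rm H}\ge\frac{\nu}{2R\kappa}.\tag{12}$$

**Corollary.** *For any completely sampled network with conservative migration at equilibrium,*

$$\frac{\nu}{2R}\le\nu_{\rm H}\le(1+R)(\nu+\bar N\mu).$$

In this setting, when heterozygosities are similar and mutation is negligible, the spectrum determines the number of migrants to within a factor close to two. This is true for any number of demes, even when their unknown sizes differ by many orders of magnitude. The ring example shows that $F_{\rm ST}$ has no such property, even for equal sizes and symmetric migration.

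**Two-population models.** Two demes are enough to show the limits of these bounds. For $K=2$ without ghosts, equation (9) gives

$$\nu_{\rm H}=\frac{(m_1+m_2+\mu)(H_1+H_2)}{2(H_1/N_1+H_2/N_2)} .\tag{13}$$

Take $m_1=0$ and $m_2>0$, and let both sizes tend to infinity with a fixed ratio. The variances of $p_1$ and $p_2$ tend to zero by equation (15), so $R\to1$. Letting next $\mu\to0$, we find

$$\frac{\nu_{\rm H}}{\nu+\bar N\mu}\to\frac{2N_1}{N_1+N_2}.$$

This limit approaches 2 when the source is much larger than the sink. The constant in equation (11) is therefore optimal as $R\to1$. The limit approaches 0 when the source is much smaller than the sink, so Theorem 3 needs some condition on the imbalance of migration. We do not claim that its constant $1/2$ is optimal.

**Other summaries of migration.** One could hope for similar formulas for a single rate, for immigration into one deme, or for a mean weighted by geographic distance. The next result rules them out.

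**Theorem 4.** *Consider $K\ge3$ demes at equilibrium, all sampled, with known common size $N$ and known $\mu$ and $p_*$. Suppose that $\sum_{j\ne k}\beta_{jk}m_{jk}$, with fixed coefficients $\beta_{jk}$, takes the same value for any two migration matrices that produce the same first and second moments of $p$. Then all the $\beta_{jk}$ are equal.*

Unscaled PCA, pairwise $F_{\rm ST}$ values computed as ratios of averages, and the $f_2$, $f_3$ and $f_4$ statistics depend only on these moments. Theorem 1 thus recovers the only linear feature of a general network that such statistics can identify. Methods that use higher moments, or that restrict the network, are not subject to Theorem 4.

**Computation from a genotype matrix.** Suppose that $n_k\ge2$ gene copies are drawn at random from deme $k$ at $L$ independent loci. Let $x_\ell$ be the vector of sample frequencies at locus $\ell$, and let $\mathbf J=\mathbf I-\mathbf 1\mathbf 1^T/K$. By the binomial variance formula,

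$$\widehat H_k=\frac{2n_k}{(n_k-1)L}\sum_\ell x_{k\ell}(1-x_{k\ell}),\qquad \widehat{\mathbf\Lambda}=\frac1K\,\mathbf J\Big[\frac1L\sum_\ell x_\ell x_\ell^T-{\rm diag}\Big(\frac{\widehat H_k}{2n_k}\Big)\Big]\mathbf J$$

are unbiased for $H_k$ and $\mathbf\Lambda$. For equal $n_k$, the first term of $\widehat{\mathbf\Lambda}$ has the eigenvalues $\sigma_a^2(\mathbf Z_{\rm ST})/L$ of [18], and the second removes sampling noise. By the law of large numbers, substitution in equation (5) is consistent as $L\to\infty$. Removing loci that are monomorphic in the whole sample leaves the estimate unchanged.

If $\|\widehat{\mathbf\Lambda}-\mathbf\Lambda\|_{\rm op}\le\varepsilon\lambda_{K-1}$ and $|\widehat H_k-H_k|\le\varepsilon H_k$ for all $k$, with $\varepsilon<1$, the estimate is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of $\nu_{\rm H}$. Accuracy thus depends on resolving the smallest between-population eigenvalue, which is also the one appearing in the separation condition of [18].

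**Conclusions.** For fully sampled, equal-sized demes at neutral equilibrium, the failure of Wright's formula on general networks comes entirely from the way principal axes are averaged. The arithmetic mean measures differentiation, and the harmonic mean measures gene flow. Beyond this setting, the harmonic mean retains the guarantees of Theorems 2 and 3, whose constants do not grow with the network. We have not treated selection, allele frequency filters or scaled PCA, and the finite-sample behaviour of the estimate on real data remains to be studied.

## Methods

**Moment equations.** Set $\mathbf A=\mathbf M-\mu\mathbf I$ and $\mathbf\Delta={\rm diag}(H_x/4N_x)$, where $x$ runs over all demes and $H_x=2\mathbb E[p_x(1-p_x)]$. The vector $q=p-p_*\mathbf 1$ has drift $\mathbf Aq$, and its martingale part has expected quadratic variation $\mathbf\Delta\,dt$. We write $\mathbf S=K\mathbf\Lambda$, so that

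$$\nu_{\rm H}={\rm tr}(\mathbf H\mathbf S^\dagger)/8K .$$

At equilibrium, $\mathbb E[p]=p_*\mathbf 1$, and Itô's formula shows that $\mathbf C={\rm Cov}(p)$ satisfies

$$\mathbf A\mathbf C+\mathbf C\mathbf A^T+\mathbf\Delta=0,\qquad H_x=2p_*(1-p_*)-2C_{xx}.\tag{14}$$

This is a linear system for $\mathbf C$. Its operator is a Markov generator on pairs of demes, minus killing rates of at least $2\mu$, so the solution is unique.

Every $H_x$ is positive. Otherwise $C_{xx}=p_*(1-p_*)$ would be the largest possible variance, so $C_{xy}\le C_{xx}$ for all $y$. The $(x,x)$ entry of equation (14) would then read $2\sum_{y\ne x}m_{xy}(C_{xy}-C_{xx})-2\mu C_{xx}=0$, whose left side is negative. It follows that

$$\mathbf C=\int_0^\infty e^{-2\mu t}\,e^{t\mathbf M}\mathbf\Delta\,e^{t\mathbf M^T}dt\tag{15}$$

is positive definite. Since $\mathbf S$ is the sampled block of $\mathbf C$ multiplied on both sides by $\mathbf J$, it has rank $K-1$.

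**Proof of Theorem 1.** Since $\mathbf A\mathbf 1=-\mu\mathbf 1$, we have $\mathbf J\mathbf A=\mathbf J\mathbf A\mathbf J$. Call this matrix $\mathbf A_0$. The centered vector $\mathbf Jp$ has drift $\mathbf A_0\mathbf Jp$, and its matrix of second moments is $\mathbf S$. Hence

$$d\mathbf S/dt=\mathbf A_0\mathbf S+\mathbf S\mathbf A_0^T+\mathbf J\mathbf\Delta\mathbf J .$$

Multiply by $\mathbf S^\dagger$ and take the trace. Using $\mathbf S\mathbf S^\dagger=\mathbf J$ and Jacobi's formula on the subspace orthogonal to $\mathbf 1$, we obtain

$$\frac d{dt}\sum_a\log\lambda_a=2\,{\rm tr}\,\mathbf A_0+{\rm tr}(\mathbf\Delta\mathbf S^\dagger).$$

Now ${\rm tr}\,\mathbf A_0={\rm tr}\,\mathbf A+\mu=-K(\bar m+\mu/\alpha)$. At equilibrium the left side vanishes, which gives equation (9). With equal sizes, ${\rm tr}(\mathbf\Delta\mathbf S^\dagger)=2K\nu_{\rm H}/N$, which gives equations (7) and (8). ∎

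**Proof of Theorem 2.** We use the classical duality between an inverse covariance and the energy needed to steer a linear system [21]. The task is to build a control that acts only on sampled demes, and whose cost in each deme is bounded independently of the rest of the network. In this proof, $t\in[0,T]$ is time before the present.

*Step 1: a lower bound on variances.* Let $v\in\mathbb R^K$ be orthogonal to $\mathbf 1$, and extend it by zero to the ghosts. Let the row vector $w(t)$ solve $w'=w\mathbf A(t)$ with $w(0)=v^T$.

By variation of constants in equation (2), the present value of $v^Tp=v^Tq$ is the sum of two terms. The first is $w(T)$ times the value of $q$ at time $T$. The second is the integral of $w$ against the martingale part of $q$. These terms are orthogonal in $L^2$. Dropping the first term and the contribution of the ghosts, the Itô isometry gives

$$v^T\mathbf Sv\ge\sum_{k=1}^Kd_k\int_0^Tw_k(t)^2dt,\qquad d_k=\frac{H_k^-}{4N_k^+}.\tag{16}$$

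*Step 2: the control.* For each sampled deme, set

$$r_k=m_k^++\mu,\qquad\psi_k(t)=e^{-r_kt}(1-t/T),\qquad\theta_k=1-\psi_k,\qquad g_k=r_k\psi_k-\psi_k' .$$

Then $\theta_k>0$ on $(0,T]$, with $\theta_k(0)=0$ and $\theta_k(T)=1$. Also $g_k=2r_k\psi_k+e^{-r_kt}/T$ is positive, and $g_k^2=-2r_k(\psi_k^2)'+e^{-2r_kt}/T^2$. Therefore

$$\int_0^Tg_k^2\,dt\le2r_k+1/T.\tag{17}$$

Let $a_k=g_k/\theta_k$, and let $a_x=0$ for ghosts. Define on $(0,T]$ a matrix $\mathbf Y(t)$, with one row $Y_x\in\mathbb R^K$ for each deme, by

$$-\mathbf Y'=\mathbf A(t)\mathbf Y+\mathbf U,\qquad\mathbf Y(T)=0.\tag{18}$$

Here the rows of $\mathbf U$ are $U_k=a_k(e_k-Y_k)$ for sampled demes and $U_x=0$ for ghosts, and $e_k$ is the $k$th coordinate row vector.

Every row of $\mathbf Y$ stays in the simplex $\mathcal P=\{y\in\mathbb R^K:y\ge0,\ \sum_jy_j\le1\}$. Indeed, solved from $T$ downwards, equation (18) is a linear system with nonnegative off-diagonal coefficients and nonnegative forcing, so $\mathbf Y\ge0$. The vector $b=\mathbf 1-\mathbf Y\mathbf 1$ satisfies

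$$-b'=(\mathbf A-{\rm diag}(a))\,b+\mu\mathbf 1,\qquad b(T)=\mathbf 1,$$

and is nonnegative for the same reason.

*Step 3: the size of the control.* Since $m_k(t)+\mu\le r_k$, we can write $(\mathbf A\mathbf Y)_k=r_k(Z_k-Y_k)$, where

$$Z_k=\frac1{r_k}\Big[\sum_{y\ne k}m_{ky}(t)Y_y+\big(r_k-m_k(t)-\mu\big)Y_k\Big]\in\mathcal P .$$

If $r_k=0$, take $Z_k=0$. The vector $\xi_k=e_k-Y_k$ and the scalar $\theta_k$ satisfy

$$-\xi_k'=r_k(e_k-Z_k)-(r_k+a_k)\xi_k,\qquad\xi_k(T)=e_k,$$

$$-\theta_k'=r_k-(r_k+a_k)\theta_k,\qquad\theta_k(T)=1 .$$

The two equations have the same integrating factor. Consequently, $\xi_k(t)/\theta_k(t)$ is a convex average of $e_k$ and of the vectors $e_k-Z_k(s)$ for $t\le s\le T$. As $\mathcal P$ is convex and contains 0, there is $z_k(t)\in\mathcal P$ such that

$$\xi_k=\theta_k(e_k-z_k),\qquad U_k=g_k(e_k-z_k).$$

In particular, $Y_k(t)\to e_k$ as $t\to0$.

Write $\|y\|_H^2=\sum_jH_jy_j^2$, with present heterozygosities. The convex function $z\mapsto\|e_k-z\|_H^2$ attains its maximum over $\mathcal P$ at a vertex, so it is at most $H_k+H_{\max}$. Equation (17) then gives

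$$\int_0^T\|U_k\|_H^2\,dt\le(H_k+H_{\max})(2r_k+1/T).\tag{19}$$

*Step 4: duality.* By equation (18), $(w\mathbf Y)'=-w\mathbf U$. The product $w\mathbf Y$ vanishes at $T$. It tends to $v^T$ as $t\to0$, because the ghost rows of $\mathbf Y$ are bounded and $w(0)$ vanishes on ghosts. Hence, for $j=1,\dots,K$,

$$v_j=\sum_{k=1}^K\int_0^Tw_kU_{kj}\,dt .$$

The Cauchy–Schwarz inequality and equation (16) yield

$$v_j^2\le(v^T\mathbf Sv)\sum_{k=1}^K\frac1{d_k}\int_0^TU_{kj}^2\,dt .$$

Thus $\mathbf S$ is positive definite on the subspace orthogonal to $\mathbf 1$. The supremum of $v_j^2/v^T\mathbf Sv$ over the nonzero vectors of this subspace is $S^\dagger_{jj}$. Multiplying by $H_j$, summing over $j$ and using equation (19), we obtain

$${\rm tr}(\mathbf H\mathbf S^\dagger)\le\sum_{k=1}^K\frac{(H_k+H_{\max})(2r_k+1/T)}{d_k}.$$

Division by $8K$ gives equation (10). At equilibrium, letting $T\to\infty$ gives equation (11). ∎

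**An inequality for Markov chains.** Theorem 3 rests on a bound for the total squared speed of the law of a Markov chain. The bound depends only on the rate of leaving the initial state.

**Lemma.** *Let $\mathbf Q$ be the generator of a finite continuous-time Markov chain, and let $\mu>0$. For every state $j$,*

$$\int_0^\infty e^{-2\mu t}\sum_k\big(\mathbf Qe^{t\mathbf Q}\big)_{jk}^2\,dt\le-Q_{jj}.$$

*Proof.* Define

$$\mathbf\Gamma=\int_0^\infty e^{-2\mu t}e^{t\mathbf Q}e^{t\mathbf Q^T}dt,\qquad\mathbf\Omega=\mathbf Q\mathbf\Gamma-\mathbf\Gamma\mathbf Q^T .$$

The integral to be bounded is $(\mathbf Q\mathbf\Gamma\mathbf Q^T)_{jj}$, and $\mathbf\Omega$ is antisymmetric.

We first show that $\Omega_{xy}\le1$ for all $x,y$. Let $\mathcal L\mathbf F=\mathbf Q\mathbf F+\mathbf F\mathbf Q^T-2\mu\mathbf F$, so that $\mathcal L\mathbf\Gamma=-\mathbf I$. The operator $\mathcal L$ commutes with left multiplication by $\mathbf Q$ and with right multiplication by $\mathbf Q^T$. Hence $\mathcal L\mathbf\Omega=\mathbf Q^T-\mathbf Q$, and the matrix $\mathbf F=\mathbf\Omega+\mathbf I$ satisfies

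$$\mathcal L\mathbf F=2\mathbf Q^T-2\mu\mathbf I .$$

Suppose that the largest entry of $\mathbf F$ exceeds 1. The diagonal entries equal 1, so this entry is $F_{xy}$ with $x\ne y$. At a largest entry,

$$(\mathcal L\mathbf F)_{xy}=\sum_{z\ne x}Q_{xz}(F_{zy}-F_{xy})+\sum_{z\ne y}Q_{yz}(F_{xz}-F_{xy})-2\mu F_{xy}<0 .$$

This contradicts $(\mathcal L\mathbf F)_{xy}=2Q_{yx}\ge0$.

Next, $\mathcal L\mathbf\Gamma=-\mathbf I$ can be rewritten as

$$2\mathbf Q\mathbf\Gamma=\mathbf\Omega+2\mu\mathbf\Gamma-\mathbf I.\tag{20}$$

The rows of $e^{t\mathbf Q}$ are probability vectors, so $2\mu\Gamma_{jj}\le1$. By equation (20), $(\mathbf\Gamma\mathbf Q^T)_{jj}=(\mathbf Q\mathbf\Gamma)_{jj}\le0$. Multiplying equation (20) on the right by $\mathbf Q^T$ gives

$$2(\mathbf Q\mathbf\Gamma\mathbf Q^T)_{jj}=\sum_{y\ne j}\Omega_{jy}Q_{jy}+2\mu(\mathbf\Gamma\mathbf Q^T)_{jj}-Q_{jj}\le-2Q_{jj}.\qquad∎$$

The bound on $\mathbf\Omega$ has a genealogical interpretation. For two independent lineages started at $x$ and $y$, the entry $\Omega_{xy}$ compares how often each jumps onto the other. After their first meeting the lineages are exchangeable, so only that meeting contributes.

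**Proof of Theorem 3.** We may assume $\nu>0$. Let $\mathbf\Pi={\rm diag}(\pi)$, $\mathbf G=-\mathbf\Pi\mathbf M$ and $\mathbf Q=\mathbf\Pi^{-1}\mathbf M^T\mathbf\Pi$. Because $\pi^T\mathbf M=0$, the matrix $\mathbf Q$ is a Markov generator, with $-Q_{jj}=m_j$. Differentiating the identity $\pi_k(e^{t\mathbf M})_{kj}=\pi_j(e^{t\mathbf Q})_{jk}$ gives

$$(\mathbf Ge^{t\mathbf M})_{kj}=-\pi_j(\mathbf Qe^{t\mathbf Q})_{jk}.$$

Since $\mathbf G\mathbf J=\mathbf G$, we have $\mathbf G\mathbf S\mathbf G^T=\mathbf G\mathbf C\mathbf G^T$. Equation (15) and the lemma imply

$${\rm tr}(\mathbf G\mathbf S\mathbf G^T)=\sum_j\frac{H_j\pi_j^2}{4N_j}\int_0^\infty e^{-2\mu t}\sum_k(\mathbf Qe^{t\mathbf Q})_{jk}^2\,dt\le\frac{H_{\max}}4\Big(\max_j\frac{\pi_j}{N_j}\Big)\sum_j\pi_jm_j .$$

On the other hand, $\sum_j\pi_jm_j={\rm tr}\,\mathbf G={\rm tr}\big(\mathbf G\mathbf S^{1/2}(\mathbf S^\dagger)^{1/2}\big)$. By the Cauchy–Schwarz inequality,

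$$\Big(\sum_j\pi_jm_j\Big)^2\le{\rm tr}(\mathbf G\mathbf S\mathbf G^T)\;{\rm tr}\,\mathbf S^\dagger .$$

Combining the two inequalities,

$${\rm tr}\,\mathbf S^\dagger\ge\frac{4\sum_j\pi_jm_j}{H_{\max}\max_j(\pi_j/N_j)}\ge\frac{4K\nu}{\kappa H_{\max}} .$$

Finally, $\nu_{\rm H}\ge H_{\min}\,{\rm tr}\,\mathbf S^\dagger/8K\ge\nu/(2R\kappa)$. ∎

**Proof of Theorem 4.** Write the given combination as a linear form $\phi(\mathbf M)={\rm tr}(\mathbf B\mathbf M)$ on matrices with zero row sums. Call $\mathbf M$ *interior* if all its migration rates are positive.

*Step 1: networks with the same moments.* We use the standard antisymmetric freedom in a Lyapunov equation [19, 22]. Let $\mathbf M$ be interior, with covariance $\mathbf C$, and let $x,y$ be orthogonal to $\mathbf 1$. For small $s$,

$$\mathbf M+s\,\mathbf C(xy^T-yx^T)$$

is a migration matrix for which the same $\mathbf C$ solves equation (14). By uniqueness, it produces the same moments. The hypothesis therefore gives

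$${\rm tr}\big(\mathbf B\mathbf C(xy^T-yx^T)\big)=0.\tag{21}$$

*Step 2: the covariances span all symmetric matrices.* Let $\mathcal C$ be the linear span of the covariances of interior networks. Take an island model $\mathbf M_0$. By symmetry, its covariance is $\mathbf C_0=c\,\mathbf I+c'\mathbf 1\mathbf 1^T$, with $c>0$. On symmetric matrices, define

$$\mathcal T\mathbf X=(\mathbf M_0-\mu\mathbf I)\mathbf X+\mathbf X(\mathbf M_0-\mu\mathbf I)^T-{\rm diag}(X_{kk})/2N .$$

Equation (14) says that $\mathcal T\mathbf C_0$ is a nonzero multiple of $\mathbf I$.

The solution of equation (14) depends smoothly on $\mathbf M$. Its derivative $\dot{\mathbf C}$ at $\mathbf M_0$, in a direction $\mathbf E$ with $\mathbf E\mathbf 1=0$, belongs to $\mathcal C$ and satisfies $\mathcal T\dot{\mathbf C}=-c(\mathbf E+\mathbf E^T)$.

Every symmetric $\mathbf X$ with $\mathbf 1^T\mathbf X\mathbf 1=0$ has the form $\mathbf E+\mathbf E^T$, with $\mathbf E=(\mathbf I-\mathbf J/2)\mathbf X\mathbf J$. So $\mathcal T(\mathcal C)$ contains this hyperplane, together with $\mathbf I$, which lies outside it. By counting dimensions, $\mathcal C$ is the whole space of symmetric matrices.

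*Step 3: conclusion.* By linearity, equation (21) holds with $\mathbf C=zz^T$ for any $z$. It then reads

$$(z^Tx)(y^T\mathbf Bz)=(z^Ty)(x^T\mathbf Bz)\qquad\text{for all }x,y\perp\mathbf 1 .$$

Thus $\mathbf J\mathbf Bz$ is a multiple of $\mathbf Jz$ whenever $\mathbf Jz\ne0$. Every nonzero vector orthogonal to $\mathbf 1$ is then an eigenvector of $\mathbf J\mathbf B$, so $\mathbf J\mathbf B$ acts on that subspace as a scalar $\beta$.

Applying the same fact to $z+\mathbf 1$ shows that $\mathbf J\mathbf B\mathbf 1$ is a multiple of every nonzero $z\perp\mathbf 1$. As $K\ge3$, it vanishes, and $\mathbf J\mathbf B=\beta\mathbf J$. Since $\mathbf M=\mathbf M\mathbf J$,

$$\phi(\mathbf M)={\rm tr}(\mathbf J\mathbf B\mathbf M)=\beta\,{\rm tr}\,\mathbf M=-\beta\sum_{j\ne k}m_{jk}.\qquad∎$$
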